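\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\def\bbR{{\mathbb R}}
\def\BPS{{\mathrm{BPS}}_{(r,p),(\ell,m)}^{n\times n}}
\def\calS{{\mathcal S}}
\def\calL{{\mathcal L}}
\def\calN{{\mathcal N}}
\def\bfa{{\mathbf a}}
\def\bfe{{\mathbf e}}
\def\bfs{{\mathbf s}}
\def\bfu{{\mathbf u}}
\def\bfv{{\mathbf v}}
\def\bfw{{\mathbf w}}
\def\bfx{{\mathbf x}}
\def\bfy{{\mathbf y}}
\def\bfz{{\mathbf z}}
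\def\bfeps{{\bm\epsilon}}
\def\bfxi{{\bm\xi}}
\def\bfeta{{\bm\eta}}
\def\bfzeta{{\bm\zeta}}

\title{Householder QR of a banded-plus-semiseparable matrix gives a
banded-plus-semiseparable factor matrix:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Olver proved that the factor matrix of the Householder QR factorization
of a real square banded-plus-semiseparable (BPS) matrix is again BPS:
semiseparable ranks $(r,p)$ and bandwidths $(\ell,m)$ become at most $(r,r+p)$
and $(\ell,\ell+m)$. We give a short proof, based on the fact that a reflection
preserves every subspace containing its Householder vector. It gives the same
ranks, bandwidths and explicit generators, covers singular matrices, and needs no
description of the trailing submatrices. The same subspaces reduce the $O(n)$
factorization algorithm to one rank-one update of a small matrix per column. All
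statements concern exact arithmetic.
\end{abstract}

\section{Introduction}

A banded-plus-semiseparable (BPS) matrix is a sum
\begin{equation}\label{eq:A}
A = B+\tril(UV^\top,-1)+\triu(WS^\top,1)\in\bbR^{n\times n},
\end{equation}
in which $B$ has lower bandwidth $\ell$ and upper bandwidth $m$, the generators
are $U,V\in\bbR^{n\times r}$ and $W,S\in\bbR^{n\times p}$, and $\tril(\cdot,-1)$
and $\triu(\cdot,1)$ take strictly lower and strictly upper triangular parts.
Householder QR returns a \emph{factor matrix} $F$, which holds $R$ in its upper
triangle and the Householder vectors below. The main theorem of
\citet[Theorem~1]{chen2026} says that $F$ is BPS with ranks $(r,r+p)$ and
bandwidths $(\ell,\ell+m)$.

Structure in $Q$ and $R$ themselves has a longer history. For
diagonal-plus-semiseparable matrices, \citet{vancamp2004} showed that $R$ agrees
above the diagonal with a matrix of rank two. For nonsingular $A$, the identity
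$Q=AR^{-1}$ transfers lower rank structure from $A$ to $Q$. This is a familiar
argument in the theory of rank-structured matrices, for which we refer to
\citet{delvaux2006a,delvaux2008} and \citet{vandebril2008}; singular matrices
receive separate treatment in \citet{delvaux2006b}. The case $r=0$ underlies the
adaptive solver of \citet{olver2013}.

On the Householder side, it is classical that the Householder vectors of a banded
matrix inherit its lower bandwidth; see \citet{irving2011} for one use. The WY
representation \citep{bischof1987} expresses the fact that a product of
reflections moves a vector only within the span of the Householder vectors. In
the hierarchical QR algorithm of \citet{kressner2018}, the Householder vectors
reuse the left factor of the low-rank block being eliminated. Our argument draws
on these observations.

The only earlier proof of the full theorem that we know is that of Chen and
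Olver. It writes each trailing submatrix as a block of $A$ plus a perturbation
with six matrix parameters, and uses four lemmas to follow these parameters
through a reflection and a truncation. Can the structure of $F$ be found without
following the trailing submatrix?

We show that it can. Let $\calL_k$ be spanned by the columns of $U$ and the first
$k+\ell$ coordinate vectors. Column $k$ of $A$ lies in $\calL_k$, and by
induction the earlier reflections keep it there. Hence $\calL_k$ contains the
$k$-th Householder vector, and also column $k$ of $Q$. The first fact gives the
lower triangle of $F$. The second gives the upper triangle, because
$R^\top=A^\top Q$.

Section~\ref{sec:factor} fixes notation for the factor matrix, and
Section~\ref{sec:main} proves the theorem. The proof is complete at the end of
Theorem~\ref{thm:main} and uses no cited result. The remainder recovers further
results of Chen and Olver: the form of the intermediate stages
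(Corollary~\ref{cor:stages}), linear complexity (Section~\ref{sec:alg}), and the
structure of $RQ$ for symmetric $A$ (Appendix~\ref{sec:rq}).
Section~\ref{sec:conc} concludes.

\begin{remark}
The theorem, including the choice of $U$ and $[\,S\;\;A^\top U\,]$ as generators
of $F$, is due to Chen and Olver. So are the ideas of storing the trailing block
as a perturbation of $A$ and of tabulating partial inner products, both used in
Section~\ref{sec:alg}. Our contribution is the shorter derivation.
\end{remark}

\section{The Householder Factor Matrix}\label{sec:factor}

Let $\bfe_1,\dots,\bfe_n$ be the standard basis of $\bbR^n$, put $\bfe_j:=0$ for
$j>n$, and let
\[
\calS_j:=\spn(\bfe_1,\dots,\bfe_j).
\]
We write $\ran M$ for the column space of $M$, and $\bfeps$ for the vector
$[1,0,\dots,0]^\top$ of whatever length is required.

Starting from $A_0:=A$ and $Q_0:=I$, Householder QR forms
\[
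H_k:=I-\tau_k\bfy_k\bfy_k^\top,\qquad Q_k:=H_1\cdots H_k,\qquad
A_k:=H_kA_{k-1}=Q_k^\top A\qquad(1\le k\le n).
\]
The first $k-1$ entries of $\bfy_k$ are zero. With $\bfx:=A_{k-1}[k:n,k]$ and
$\sign(0):=1$, the others are given by
\begin{equation}\label{eq:house}
\bfy_k[k:n]=\frac{\bfx-\rho\bfeps}{\bfx[1]-\rho},\qquad
\rho=-\sign(\bfx[1])\,\|\bfx\|,\qquad \tau_k=\frac{2}{\|\bfy_k\|^2}.
\end{equation}
If $\bfx=0$ or $k=n$ the step is skipped, meaning $\bfy_k=\bfe_k$ and $\tau_k=0$.
In either case
\begin{equation}\label{eq:y}
\bfy_k\in\spn(A_{k-1}\bfe_k)+\calS_k .
\end{equation}
Section~\ref{sec:main} uses \eqref{eq:house} only through \eqref{eq:y}. It
therefore applies equally to the other sign of $\rho$, and to LAPACK's practice
of skipping any column that is already reduced.

The outcome is $A=QR$ with $Q:=Q_n$ and $R:=A_n$, and the factor matrix is
\[
F:=R+\tril([\,\bfy_1\;\cdots\;\bfy_n\,],-1).
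\]
For $j>k$ we have $\bfy_j[k]=0$, so $H_j\bfe_k=\bfe_k$. Thus
$Q\bfe_k=Q_k\bfe_k$ and $R^\top\bfe_k=A^\top Q_k\bfe_k$. Past the diagonal,
column $k$ of $F$ agrees with $\bfy_k$ and row $k$ of $F$ agrees with row $k$ of
$R$. That is,
\begin{equation}\label{eq:F}
F\bfe_k\in\bfy_k+\calS_k,\qquad F^\top\bfe_k\in A^\top Q_k\bfe_k+\calS_k .
\end{equation}

\section{BPS structure of the factor matrix}\label{sec:main}

\begin{definition}
For integers $r,p,\ell,m\ge0$, the class $\BPS$ consists of the matrices
\eqref{eq:A} with $U,V\in\bbR^{n\times r}$, $W,S\in\bbR^{n\times p}$, and
$B[i,j]=0$ whenever $i>j+\ell$ or $j>i+m$. The $k$-th rows of the generators are
denoted $\bfu_k^\top,\bfv_k^\top,\bfw_k^\top,\bfs_k^\top$.
\end{definition}

Neither the matrix nor its generators need have full rank. We first restate the
definition one column and one row at a time.

\begin{lemma}\label{lem:test}
Fix $U$, $S$, $\ell$ and $m$. A matrix $M\in\bbR^{n\times n}$ has the form
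\eqref{eq:A}, for some $V$, $W$ and some $B$ of bandwidths $(\ell,m)$, if and
only if
\[
M\bfe_k\in\ran U+\calS_{k+\ell}\quad\text{and}\quad
M^\top\bfe_k\in\ran S+\calS_{k+m}\qquad(1\le k\le n).
\]
\end{lemma}

\begin{proof}
The conditions say that there are vectors $\bfv_k$ and $\bfw_k$ with
$M[i,k]=\bfu_i^\top\bfv_k$ for $i>k+\ell$ and $M[k,j]=\bfw_k^\top\bfs_j$ for
$j>k+m$. These equations say exactly that
$M-\tril(UV^\top,-1)-\triu(WS^\top,1)$ vanishes outside the band.
\end{proof}

\begin{definition}
For $A$ as in \eqref{eq:A}, put
$\tilde S:=[\,S\;\;A^\top U\,]\in\bbR^{n\times(p+r)}$ and define the increasing
chains of subspaces
\[
\calL_k:=\ran U+\calS_{k+\ell},\qquad \calN_k:=\ran\tilde S+\calS_{k+\ell+m}.
\]
\end{definition}

Lemma~\ref{lem:test} applied to $A$ gives
\begin{equation}\label{eq:LN}
A\bfe_k\in\calL_k,\qquad A^\top\calL_k\subseteq\calN_k .
\end{equation}
For the second relation, note that $A^\top U$ is part of $\tilde S$, and that
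$A^\top\bfe_j\in\ran S+\calS_{j+m}\subseteq\calN_k$ for $j\le k+\ell$.

\begin{lemma}\label{lem:inv}
For $1\le k\le n$, the space $\calL_k$ contains $\bfy_1,\dots,\bfy_k$ and is
invariant under $H_1,\dots,H_k$.
\end{lemma}

\begin{proof}
Since $H_j\bfz-\bfz$ is always a multiple of $\bfy_j$, every subspace containing
$\bfy_j$ is invariant under $H_j$. So it suffices to prove the first claim. By
induction, $\bfy_j\in\calL_j\subseteq\calL_k$ for all $j<k$. As
$A\bfe_k\in\calL_k$, it follows that
$A_{k-1}\bfe_k=H_{k-1}\cdots H_1A\bfe_k\in\calL_k$. Now \eqref{eq:y} gives
$\bfy_k\in\calL_k$.
\end{proof}

\begin{theorem}[Chen and Olver]\label{thm:main}
If $A\in\BPS$, then $F\in\mathrm{BPS}^{n\times n}_{(r,r+p),(\ell,\ell+m)}$. More
precisely,
\begin{equation}\label{eq:main}
F=\tilde B+\tril(U\tilde V^\top,-1)+\triu(\tilde W\tilde S^\top,1)
\end{equation}
for some $\tilde V\in\bbR^{n\times r}$, $\tilde W\in\bbR^{n\times(p+r)}$ and
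$\tilde B$ of bandwidths $(\ell,\ell+m)$.
\end{theorem}

\begin{proof}
Since $\bfe_k\in\calL_k$, Lemma~\ref{lem:inv} shows that both $\bfy_k$ and
$Q_k\bfe_k$ lie in $\calL_k$. By \eqref{eq:F} and \eqref{eq:LN}, we get
$F\bfe_k\in\calL_k$ and $F^\top\bfe_k\in\calN_k$ for every $k$. Apply
Lemma~\ref{lem:test} to $F$, with $\tilde S$ and $\ell+m$ in place of $S$ and
$m$.
\end{proof}

The form of the intermediate matrices, which serves as the induction hypothesis
in the original proof, is another consequence of Lemma~\ref{lem:inv}.

\begin{corollary}\label{cor:stages}
For $A\in\BPS$ and $1\le k\le n$, the columns of $A_k-A$ lie in $\calL_k$ and its
transposed rows lie in $\calN_k$.
\end{corollary}

\begin{proof}
We have $A_k-A=-\sum_{j\le k}\tau_j\bfy_j(A^\top Q_{j-1}\bfy_j)^\top$. By
Lemma~\ref{lem:inv}, both $\bfy_j$ and $Q_{j-1}\bfy_j$ lie in $\calL_k$. Now use
\eqref{eq:LN}.
\end{proof}

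\begin{remark}
For $k<n$, let $A':=A[k+1:n,k+1:n]$, and let $U'$ and $S'$ be the last $n-k$ rows
of $U$ and $S$. Work in $\bbR^{n-k}$. In the identity
\[
(A^\top U)[k+1:n,:]=(A')^\top U'+A[1:k,k+1:n]^\top U[1:k,:],
\]
the last term has its columns in $\ran S'+\calS_m$. By
Corollary~\ref{cor:stages}, the trailing block of $A_k-A$ is therefore a sum of
outer products of vectors from
\[
\ran U'+\calS_\ell\qquad\text{and}\qquad
\ran S'+\ran\big((A')^\top U'\big)+\calS_{\ell+m}.
\]
The $2\times3$ pairs of summands are the six terms of the perturbation space
$\mathcal P(A')$ in \citet[Definition~4]{chen2026}.
\end{remark}

\section{A Fast Algorithm for the QR Factorization}\label{sec:alg}

To compute \eqref{eq:main}, we carry out \eqref{eq:house} on coefficients with
respect to spanning sets of $\calL_k$ and $\calN_k$. Step $k$ involves only the
coordinates $k,\dots,n$, where these spaces are spanned by the columns of
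\[
G_k:=[\,\bfe_k\;\cdots\;\bfe_{k+\ell}\;\;U\,][k:n,:],\qquad
N_k:=[\,\bfe_k\;\cdots\;\bfe_{k+\ell+m}\;\;\tilde S\,][k:n,:].
\]
There are $d:=\ell+1+r$ and $\tilde d:=\ell+m+1+p+r$ columns respectively, and
they need not be independent. Note that $G_k\bfeps=\bfeps$. Let $J_q$ be the
$q\times q$ matrix with ones on the superdiagonal and zeros elsewhere. For $k<n$,
deleting the first rows of $G_k$ and $N_k$ leaves
\begin{equation}\label{eq:shift}
G_{k+1}\Sigma\quad\text{and}\quad N_{k+1}\tilde\Sigma,\qquad\text{where }
\Sigma:=\diag(J_{\ell+1},I_r),\quad\tilde\Sigma:=\diag(J_{\ell+m+1},I_{p+r}).
\end{equation}
Multiplying by $\Sigma$ or $\tilde\Sigma$ only moves entries. Below, row slices
are row vectors, and entries of $A$, $B$ and the generators whose position lies
beyond $n$ are read as zero.

\begin{lemma}\label{lem:tables}
From $B,U,V,W,S$ one can compute, in $O(nd\tilde d)$ operations in total, the
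matrix $\tilde S$ and, for all $1\le k\le n$, arrays
$\Gamma_k\in\bbR^{d\times d}$, $\bfa_k\in\bbR^d$ and
$D_k\in\bbR^{d\times\tilde d}$ such that
\[
G_k^\top G_k=\Gamma_k,\qquad A[k:n,k]=G_k\bfa_k,\qquad
G_k^\top A[k:n,k:n]=D_kN_k^\top .
\]
\end{lemma}

\begin{proof}
Row $j$ of $A^\top U$ equals
\[
\sum_iB[i,j]\,\bfu_i^\top+\bfv_j^\top\sum_{i>j}\bfu_i\bfu_i^\top
+\bfs_j^\top\sum_{i<j}\bfw_i\bfu_i^\top ,
\]
which costs $O(r\tilde d)$ per row when the last two sums are kept as running
sums. Every entry of $\Gamma_k$ is $0$, $1$, an entry of $U$, or an entry of
$\sum_{i\ge k}\bfu_i\bfu_i^\top$. For $\bfa_k$, stack
$B[k:k+\ell,k]-(\bfu_k^\top\bfv_k)\bfeps$ on top of $\bfv_k$.

The matrix $\hat A:=A-WS^\top$ agrees with $B$ above the diagonal, so it has
upper bandwidth $m$. The first $\ell+1$ rows of $D_k$ can thus be taken as
\[
\big[\,\hat A[i,k:k+\ell+m]\quad\bfw_i^\top\quad0_{1\times r}\,\big],
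\qquad i=k,\dots,k+\ell .
\]
Over all $k$, these use at most $n(\ell+1)$ entries of $\hat A$ on or below the
diagonal, each costing $O(1+r+p)$.

The last $r$ rows of $D_k$ form a matrix $E_k$, which must satisfy
$U[k:n,:]^\top A[k:n,k:n]=E_kN_k^\top$. For $k=1$ take $E_1:=[\,0\;\;I_r\,]$. To
pass from $k$ to $k+1$, subtract $\bfu_kA[k,k:n]=\bfu_k\bfeps^\top D_kN_k^\top$
and delete the first column. By \eqref{eq:shift} we may take
$E_{k+1}:=(E_k-\bfu_k\bfeps^\top D_k)\tilde\Sigma^\top$, at a cost of
$O(r\tilde d)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Householder QR of a BPS matrix, on coefficients}\label{alg:qr}
\begin{algorithmic}[1]
\State Compute the arrays of Lemma~\ref{lem:tables} and set
  $C\gets0_{d\times\tilde d}$
\For{$k=1$ to $n$}
  \State $\bfxi\gets\bfa_k+C(N_k^\top\bfeps)$,\quad
    $\alpha\gets\bfeps^\top\Gamma_k\bfxi$,\quad
    $\rho\gets-\sign(\alpha)\,(\bfxi^\top\Gamma_k\bfxi)^{1/2}$
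  \If{$\rho=0$ or $k=n$}
    \State $\bfeta_k\gets\bfeps$,\quad $\tau_k\gets0$
  \Else
    \State $\bfeta_k\gets(\bfxi-\rho\bfeps)/(\alpha-\rho)$,\quad
      $\tau_k\gets2/(\bfeta_k^\top\Gamma_k\bfeta_k)$
  \EndIf
  \State $C\gets C-\tau_k\bfeta_k\big(\bfeta_k^\top D_k
    +(\Gamma_k\bfeta_k)^\top C\big)$\label{line:update}
  \State $\bfzeta_k^\top\gets\bfeps^\top D_k+(\Gamma_k\bfeps)^\top C$
  \State $C\gets\Sigma C\tilde\Sigma^\top$\label{line:shift}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $A\in\BPS$ be given by $B,U,V,W,S$. In exact arithmetic,
Algorithm~\ref{alg:qr} yields $\tau_1,\dots,\tau_n$ and a representation
\eqref{eq:main} using $O(nd\tilde d)$ operations, square roots included. For
fixed $r,p,\ell,m$ this is $O(n)$.
\end{theorem}

\begin{proof}
We claim that at the start of step $k$,
\begin{equation}\label{eq:invariant}
A_{k-1}[k:n,k:n]=A[k:n,k:n]+G_kCN_k^\top .
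\end{equation}
This holds for $k=1$. If it holds for $k$, the first column of the block is
$\bfx=G_k\bfxi$, so $\bfx[1]=(G_k\bfeps)^\top\bfx=\alpha$ and
$\|\bfx\|^2=\bfxi^\top\Gamma_k\bfxi$. Comparison with \eqref{eq:house} shows that
$\tau_k$ is correct and that $\bfy_k[k:n]=G_k\bfeta_k$, also in a skipped step.

For any $C$, multiplying the right side of \eqref{eq:invariant} on the left by
$G_k^\top$ gives $(D_k+\Gamma_kC)N_k^\top$. The reflection therefore subtracts
$\tau_kG_k\bfeta_k\bfeta_k^\top(D_k+\Gamma_kC)N_k^\top$ from the block. So after
line~\ref{line:update} the right side of \eqref{eq:invariant} equals
$A_k[k:n,k:n]$, and its first row is
$R[k,k:n]=\bfeps^\top(D_k+\Gamma_kC)N_k^\top=\bfzeta_k^\top N_k^\top$. For $k<n$,
delete the first row and column. By \eqref{eq:shift} and line~\ref{line:shift},
what remains is \eqref{eq:invariant} for $k+1$.

The formulas for $\bfy_k[k:n]$ and $R[k,k:n]$ give \eqref{eq:main} directly. Row
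$k$ of $\tilde V$ consists of the last $r$ entries of $\bfeta_k$, and row $k$ of
$\tilde W$ of the last $p+r$ entries of $\bfzeta_k$. The band is
\[
\tilde B[k,k]=\bfeps^\top N_k\bfzeta_k,\qquad
\tilde B[k+i,k]=\bfeta_k[i+1],\qquad \tilde B[k,k+j]=\bfzeta_k[j+1],
\]
for $1\le i\le\min(\ell,n-k)$ and $1\le j\le\min(\ell+m,n-k)$. Each step reads
only the first row of $N_k$, never forms $G_k$, and costs $O(d\tilde d)$ because
$d\le\tilde d$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The BPS structure of the Householder factor matrix comes from the invariance of
$\calL_k$ under the first $k$ reflections. The growth of the upper rank by $r$
and of the upper bandwidth by $\ell$ comes from applying $A^\top$ to the two
summands of $\calL_k$. In coefficients, the six updates of the original algorithm
are replaced by a single rank-one update.

\subsection*{Future Work}

We have not implemented Algorithm~\ref{alg:qr} and claim nothing about its
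behaviour in floating point. It evaluates norms through the Gram matrices
$\Gamma_k$, which can cause cancellation when the columns of $G_k$ are nearly
dependent. A rounding error analysis would be a natural next step.

\appendix
\section{Structure of $RQ$ for Symmetric BPS Matrices}\label{sec:rq}

\citet[Appendix~B]{chen2026} obtain the following result from a second induction,
with four more matrix parameters. It also follows from Lemma~\ref{lem:inv}.

\begin{theorem}[Chen and Olver]
Let $A=B+\tril(UV^\top,-1)+\triu(VU^\top,1)$, where $U,V\in\bbR^{n\times r}$ and
$B$ is symmetric with bandwidth $\ell$, and let $A=QR$ be its Householder
factorization. Then $RQ$ has the same form, with the same $r$ and $\ell$, and
with $\hat U:=RU$ in place of $U$.
\end{theorem}

\begin{proof}
We have $Q\bfe_k=Q_k\bfe_k\in\calL_k$, and $R\calS_j\subseteq\calS_j$ because $R$
is upper triangular. Hence $RQ\bfe_k\in\ran\hat U+\calS_{k+\ell}$ for every $k$.
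So there is $\hat V\in\bbR^{n\times r}$ with
$(RQ)[i,k]=(\hat U\hat V^\top)[i,k]$ for $i>k+\ell$. Since $RQ=Q^\top AQ$ is
symmetric, so is $RQ-\tril(\hat U\hat V^\top,-1)-\triu(\hat V\hat U^\top,1)$.
This matrix vanishes below the $\ell$-th subdiagonal, and therefore has bandwidth
$\ell$.
\end{proof}

\end{document}
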